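# An $\tilde\Omega(n/k^{7/4})$ Lower Bound for Shortest Paths and Matchings in the $k$-Machine Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klauck, Nanongkai, Pandurangan and Robinson showed that $k$ machines holding a random vertex partition of an $n$-vertex graph need $\Omega(n/k)$ rounds to compute a spanning tree, a breadth-first search (BFS) tree or a shortest paths tree. Their proof requires both endpoints of every tree edge to output it. If any machine may output an edge, spanning trees take only $\tilde O(n/k^2)$ rounds. We show that this speedup does not extend to BFS.

For links of unit bandwidth and all $k\le n$ larger than a constant, we prove a randomized lower bound of $\Omega(n/(k^{7/4}\log k))$ rounds that holds wherever the output is placed. It applies to BFS trees, single-source distances and shortest paths trees with approximation ratio below 2, directed single-source reachability, and constant-factor approximate matching. The bound becomes $\Omega(n/k^{7/4})$ if no part of the solution is output by more than two machines. For $k\le n^{2/3}$ larger than a constant, we also show that finding the parity of the number of triangles through a given vertex takes $\Omega(n/k^{3/2})$ rounds.

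## 1 Introduction

Systems for processing large graphs usually hash the vertices to a group of machines, which then solve the problem by exchanging messages. Klauck, Nanongkai, Pandurangan and Robinson [7] introduced the $k$-machine model to study how the running time of such a computation depends on the number of machines. They gave $\tilde O(n/k)$-round algorithms for many problems. They also proved an $\Omega(n/k)$ lower bound for computing spanning trees, and hence BFS and shortest paths trees [7, Theorem 2.1], and an $\tilde\Omega(n/k^2)$ lower bound for connectivity [7, Theorem 3.1].

The first of these bounds measures the cost of delivering the answer: the machine holding a vertex of degree $\Omega(n)$ has to learn which of its edges are in the tree. Pandurangan, Robinson and Scquizzato [10] showed that, without this requirement, even a minimum spanning tree (MST) can be found in $\tilde O(n/k^2)$ rounds.

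This leaves the question of whether BFS and shortest paths are hard to *compute*, or only hard to deliver. We show that they are hard to compute.

**1.1 Model** There are $k$ machines, any two of which are joined by a link that carries one bit in each direction per synchronous round. (For bandwidth $W$, divide our bounds by $W$.) Each vertex of the input graph is given to an independent, uniformly random *home* machine, which learns its incident edges. In a directed graph both endpoints learn each arc. Local computation is free. We allow public coins, and we let every machine know the whole partition.

An algorithm has *error $\epsilon$* if, on every graph, it is correct with probability at least $1-\epsilon$ over the partition and the coins. Its running time is the worst-case number of rounds.

We use the *relaxed output* convention of [10, 11]. Each piece of the solution, such as a tree edge or the distance of one vertex, must be output by at least one machine. The algorithm chooses the machines, and all pieces that are output must be correct. We consider the following problems, where $s$ is a given source vertex.

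- **SSSP:** for each $v\ne s$, output a number in $[d(s,v),\,2d(s,v))$.
- **SPT:** output a spanning tree in which each $v\neq s$ has distance less than $2d(s,v)$ from $s$. Every **BFS** tree is a solution.
- **Reach:** for each vertex of a directed graph, output whether it is reachable from $s$.
- **$\alpha$-Matching:** output a matching whose size is at least $1/\alpha$ times the maximum. Every maximal matching is a solution for $\alpha=2$.
- **TriPar:** all machines output the parity of the number of triangles containing $s$.

**Notation.** By at most doubling the number $T$ of rounds, we assume that no link is ever silent. The term $o(1)$ refers to $k\to\infty$, uniformly in $n$. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors, and $\tilde O$ also hides an additive polylogarithmic term.

Fix the partition and the coins. A *record* of a machine lists the at most $2kT$ bits that it sends and receives, together with its output. The record is *consistent* with a local input if the machine, given that input and the listed incoming bits, sends and outputs what is listed. Induction on the rounds gives two facts.

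- **(R1)** A tuple of $k$ records that agree on every link describes the execution if and only if all of them are consistent.
- **(R2)** If the records of some machines are prescribed arbitrarily, then at most one tuple of consistent records of the other machines agrees, on every link, with them and with each other.

**1.2 Our Results and Techniques** Table 1 summarizes the results.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Connectivity, MST | $\tilde O(n/k^2)$ [10] | $\tilde\Omega(n/k^2)$ [7, 11] |
| BFS (diameter $D$) | $\tilde O(n/k+D)$ [7] | $\tilde\Omega(n/k^{7/4})$, Theorem 2.1 |
| SSSP, SPT | $\tilde O(n/k)$ [4] | $\tilde\Omega(n/k^{7/4})$, Theorem 2.1 |
| Reach | | $\tilde\Omega(n/k^{7/4})$, Theorem 2.1 |
| $\alpha$-Matching, constant $\alpha\ge2$ | $\tilde O(n/k)$ [7] | $\tilde\Omega(n/k^{7/4})$, Theorem 2.1 |
| TriPar | $\tilde O(n/k)$ | $\Omega(n/k^{3/2})$, Theorem 3.1 |

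*Table 1: Round complexity with relaxed output. The new bounds assume that $k$ exceeds a constant, and that $k\le n$ (Theorem 2.1) or $k\le n^{2/3}$ (Theorem 3.1).*

**Lower Bounds.** Theorem 2.1 removes the output requirement from the BFS and SPT bounds of [7], at the price of a weaker exponent. It also covers distances, for which [7] gives no lower bound. When $k\le\sqrt n$ is a fixed power of $n$, it separates all these problems from connectivity and MST by a factor of $\tilde\Omega(k^{1/4})$.

**Techniques.** The main obstacle is that every edge is known to the homes of both endpoints, so the inputs of the machines are dependent. Graph sketches [1] exploit exactly this dependence.

In our hard graphs some vertices are marked, and the algorithm has to locate the few edges with two marked endpoints. We single out a group of about $\sqrt k$ machines. We then regard the probability of locating $m=\Theta(n/\sqrt k)$ such edges that end in this group as a polynomial $a(\lambda)$ in the density $\lambda$ of these edges. The true density is $\lambda_0=1/\sqrt k$.

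This polynomial has a zero of order $m$ at the origin, and it is at most 1 on $[0,1/4]$. The main work is to bound it by roughly $\exp(O(k^{3/2}T))$ on a complex disc of constant radius. We remove the group by the Cauchy–Schwarz inequality, and we control each remaining machine by an inequality that compares a complex product measure with a probability measure (Lemma A.1). These three properties force $a(\lambda_0)$ to be tiny unless $k^{3/2}T\sqrt{\lambda_0}=\Omega(m)$, that is, unless $T=\Omega(n/k^{7/4})$.

**1.3 Related Work** Under relaxed output, we know of no published lower bound for BFS or single-source shortest paths that is polynomially larger than $n/k^2$. Bounds of order $n/k^2$ are known for PageRank [11] and maximal independent set [9]. The method of [11] gives larger bounds when the output is large, as in triangle enumeration. The $\tilde\Omega(n/k)$ bounds of [4] for clustering again make one machine learn $\Omega(n)$ bits. Woodruff and Zhang [15] prove strong bounds for edge partitions, in which the obstacle above does not arise.

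Several of our tools have earlier sources. Removing a party by Cauchy–Schwarz is due to Babai, Nisan and Szegedy [3]. Sherstov [14] and Rao and Yehudayoff [12] combine that step with polynomial approximation to prove number-on-the-forehead bounds for disjointness. Klauck, Špalek and de Wolf [8] use a bounded polynomial with many zeros to prove direct product theorems. Lemma A.1 plays the role of Razborov's corruption lemma [13], and its proof follows the two-point method used for hypercontractive inequalities [5]. Hiding a matching among edges to a small set of vertices follows Assadi, Kol and Oshman [2], who study one-round sketches.

## 2 Lower Bounds for Shortest Paths and Matchings

**THEOREM 2.1. (LOWER BOUND WITH RELAXED OUTPUT)** *For all constants $\epsilon<1$ and $\alpha\ge1$ there are $c_0>0$ and $k_0$ such that the following holds for $k_0\le k\le n$. Every public-coin $\epsilon$-error algorithm for BFS, SPT, SSSP, Reach or $\alpha$-Matching takes at least*
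$$\frac{c_0\,n}{k^{7/4}\log k}$$
*rounds. If no piece of the solution is output by more than two machines, it takes at least $c_0n/k^{7/4}$ rounds. For BFS, SPT and SSSP, this holds on unweighted bipartite graphs in which every vertex is within distance 4 of the source.*

We derive the theorem from a lower bound for one auxiliary problem.

**2.1 The Hidden Edge Problem** Let $0<\delta\le10^{-4}$ be a constant, and set
$$p=1-\delta^2,\qquad \ell=\lfloor\delta^2k\rfloor,\qquad \theta=\frac{\delta}{\ell},\qquad \kappa=\frac{c_p}{64\sqrt k},$$
where $c_p\in(0,1]$ is the constant of Lemma A.1. For large $k$ we have $\theta<\kappa<1/2$.

Form $\lfloor (n-4)/2\ell\rfloor$ disjoint *gadgets*, each with $\ell$ *left* and $\ell$ *right* vertices. The source $s$ is one of the remaining vertices. Let $M\in[n/3,n/2]$ be the total number of left vertices.

Every gadget vertex is *marked* independently with probability $p$. We write $x_u$ and $y_v$ for the indicators that the left vertex $u$ and the right vertex $v$ are marked. For each left–right pair $uv$ within a gadget, draw an independent uniform $\xi_{uv}\in[0,1]$. The pair is an edge if and only if
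$$\xi_{uv}\le\begin{cases}1/2&\text{when }y_v=0,\\ \kappa&\text{when }y_v=1,\ x_u=0,\\ \theta&\text{when }y_v=x_u=1.\end{cases}$$
An edge is *hidden* if both its endpoints are marked.

The vertices are partitioned at random. Each machine knows the marks and edges of its own vertices, and the home of $s$ also knows $y$.

An *item* is a left vertex or a left–right pair within a gadget, so there are at most $nk$ items. At the end of a protocol, machine $i$ outputs a set $O_i$ of items. A *referee*, who sees $x$, $y$ and $O_1,\dots,O_k$, then names a set of left vertices. The protocol *succeeds with output size $Z$* if

- $\sum_i|O_i|\le Z$,
- at least $\delta^{3/2}M$ vertices are named, and
- every named vertex is an endpoint of a hidden edge.

**LEMMA 2.1. (HIDDEN EDGES)** *For every $\delta$ as above there are $c>0$ and $k_0$ such that, for $k_0\le k\le n$, every public-coin protocol with $T\le cn/k^{7/4}$ rounds succeeds with output size $Z=cnk^{1/4}/\log k$ with probability at most $5\sqrt\delta$.*

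The proof is in Appendix A. We also need the following property of the input.

**OBSERVATION 1.** *For large $k$, with probability at least $1-3\sqrt\delta$, at most $\delta^{3/2}M$ gadget vertices are unmarked and the hidden edges contain a matching of size at least $\delta M/2$.*

*Proof.* By Markov's inequality, the first property fails with probability at most $2\sqrt\delta$.

The number of pairs with $\xi_{uv}\le\theta$ is binomial with mean $\delta M$, so it is at least $3\delta M/4$ with probability $1-o(1)$. Discard each such pair that has an unmarked endpoint or shares an endpoint with another such pair. The expected number discarded is at most $\delta M(2\delta^2+2\delta)\le3\delta^2M$. Hence more than $\delta M/4$ are discarded with probability at most $12\delta$. The remaining pairs form a matching of hidden edges. ∎

**2.2 Proof of Theorem 2.1** Choose $\delta$ so that $9\sqrt\delta<1-\epsilon$ and $\sqrt\delta\le1/(4\alpha)$. We turn a $T$-round algorithm for each problem into a $T$-round protocol for the hidden edge problem. In each case the graph is independent of the partition, and the machines know their parts of it without communicating. Assume for now that the algorithm is correct and that the conclusion of Observation 1 holds.

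**BFS, SPT and SSSP.** Join $s$ to all marked right vertices. Add a path $s,t_1,t_2,t_3$, join $t_2$ to all right vertices, and join $t_3$ to all left vertices. Join any unused vertices to $s$. The graph is bipartite, and all vertices are within distance 4 of $s$. A left vertex has distance 2 if it has a marked right neighbor, and distance 4 otherwise.

For SPT, each machine keeps the gadget edges in its output, and the referee names the left endpoints of the hidden edges among them. A left vertex at distance 2 has even depth less than 4 in the tree. So its depth is 2, and its parent is a marked right vertex.

For SSSP, each machine lists the left vertices for which it outputs an estimate of at least 4. The referee names the marked left vertices that nobody lists.

In both cases the named vertices are exactly the left endpoints of hidden edges. There are at least $\delta M/2\ge\delta^{3/2}M$ of them.

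**Reach.** Direct the gadget edges from right to left, and add arcs from $s$ to the marked right vertices. The machines list the left vertices that they declare unreachable, and the referee acts as for SSSP.

**$\alpha$-Matching.** Use only the gadget edges, and let the referee act as for SPT. The matching has at least $\delta M/(2\alpha)\ge2\delta^{3/2}M$ edges, and at most $\delta^{3/2}M$ of them have an unmarked endpoint.

**The output size.** In all cases a correct output contains at most $n$ distinct items. If each is output at most twice, then $\sum_i|O_i|\le2n\le Z$.

For the general case, call an item *risky* for machine $i$ if it is

- a pair with no endpoint on machine $i$, or
- a left vertex not on machine $i$ whose gadget has at least $\ell/2$ marked right vertices outside machine $i$.

Condition on the partition, the coins, $x$, $y$ and the input of machine $i$. A risky pair is an edge with probability at most $1/2$. A risky vertex has no marked right neighbor with probability at most $(1-\theta)^{\ell/2}\le e^{-\delta/2}$. Each reduction uses only one kind of item, and within one kind these events are independent. So a fixed list with $j$ risky items is correct with probability at most $e^{-\delta j/2}$.

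The set $O_i$ takes at most $2^{kT}$ values, one for each string of received bits. By a union bound, except with probability $1/k$, no machine correctly lists more than $(2/\delta)(kT+2\ln k)$ risky items.

Items listed by the home of one of their vertices contribute at most $2n$ in total. The remaining non-risky items come from gadgets with too few marked right vertices outside the machine. By a Chernoff bound their expected number, over all machines, is at most $kMe^{-\Omega(k)}=o(n)$. Therefore, except with probability $o(1)$, a correct output satisfies
$$\sum_i|O_i|=O(k^2T+k\log k+n).$$
This is at most $Z$ if $T\le c_0n/(k^{7/4}\log k)$, with $c_0$ small and $k$ large.

An algorithm violating either bound of the theorem would thus give a protocol that succeeds with probability at least $1-\epsilon-3\sqrt\delta-o(1)>5\sqrt\delta$. This contradicts Lemma 2.1. ∎

## 3 A Lower Bound for a Decision Problem

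TriPar can be solved in $\tilde O(n/k)$ rounds: each machine announces which of its vertices are adjacent to $s$, and the machines add up their local counts. We show that this is optimal up to a factor of $\tilde O(\sqrt k)$. The proof also shows the Cauchy–Schwarz step of Appendix A in a simpler setting.

**THEOREM 3.1. (TRIANGLE PARITY)** *For every constant $\epsilon<1/2$ there is $k_0$ such that, for $k_0\le k\le n^{2/3}$, every public-coin $\epsilon$-error algorithm for TriPar takes $\Omega(n/k^{3/2})$ rounds.*

*Proof.* Suppose that $T\le n/(100k^{3/2})$. Take a uniformly random bipartite graph with $\lfloor(n-1)/2\rfloor$ vertices on each side. Mark each of its vertices with probability $1/2$, and join $s$ to the marked ones. We keep only the output of the home of $s$.

With probability $1-o(1)$, every machine holds between $n/3k$ and $n/k$ vertices of each side. Fix such a partition and the coins. Among the machines other than the home of $s$, let $B$ be a set of $\lceil\sqrt k\rceil$ machines and let $I$ be the rest.

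Let $y$ be the marks of the $b\ge n/(3\sqrt k)$ right vertices in $B$. For $i\in I$, let $x_i$ be the marks of the left vertices on machine $i$, and let $G_i$ be the matrix of their edges to those $b$ vertices. Write $x=(x_i)$ and $G=(G_i)$, and fix all other marks and edges.

Machine $i\in I$ sees only $(x_i,G_i)$. The machines of $B$ see only $(G,y)$, and the home of $s$ sees only $(x,y)$. Modulo 2, the answer is $x^\top Gy$ plus a function of $(x,y)$.

For $i\in I$, let $f_i(r_i;x_i,G_i)$ indicate that the record $r_i$ is consistent. For records $r_i,r_i'$ and marks $x_i,x_i'$, put
$$\gamma_i=\mathbb E_{G_i}\big[f_i(r_i;x_i,G_i)\,f_i(r'_i;x'_i,G_i)\,(-1)^{(x_i+x_i')^\top G_iy}\big].$$
If $x_i\ne x_i'$, different values of $y$ give different Fourier coefficients of the same Boolean function. Parseval's identity then gives $\mathbb E_y\gamma_i^2\le2^{-b}$. There are at most $k2^{4kT+2n/k}\le2^{b/4}$ choices of $(i,r_i,r_i',x_i,x_i')$. So, except with probability $2^{-b/4}$ over $y$, we have $|\gamma_i|\le2^{-b/4}$ for all choices with $x_i\neq x_i'$. Fix such a $y$.

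By (R1), the correlation between the output and the answer is
$$\sum_\beta\mathbb E_{x,G}\big[S_\beta(G)A_\beta(x,G)(-1)^{x^\top Gy}\big],\qquad A_\beta(x,G)=\sum_r\sigma(r,x)\prod_{i\in I}f_i(r_i;x_i,G_i).$$
Here $\beta$ ranges over the record tuples of $B$, and $S_\beta$ indicates that $\beta$ is consistent. The tuple $r$ ranges over the records of the other machines such that $(\beta,r)$ agrees on every link. The sign $\sigma(r,x)\in\{0,\pm1\}$ vanishes unless the record of the home of $s$ is consistent.

By Cauchy–Schwarz over $G$, the square of the term of $\beta$ is at most
$$\mathbb E_G\Big(\mathbb E_xA_\beta(x,G)(-1)^{x^\top Gy}\Big)^2\le\mathbb E_{x,x'}\sum_{r,r'}|\sigma(r,x)\sigma(r',x')|\prod_{i\in I}|\gamma_i|.$$
Let $J=\{i:x_i\ne x_i'\}$. There are at most $2^{4kT|J|}$ choices of $(r_i,r_i')_{i\in J}$. For each of them, (R2) shows that the factors outside $J$ sum to at most 1 over the remaining records. The inner sum is therefore at most $2^{(4kT-b/4)|J|}\le2^{-b|J|/8}$. Its expectation is at most
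$$\big(2^{-n/3k}+2^{-b/8}\big)^{|I|}\le2^{-n/8}.$$

There are at most $2^{2kT|B|}\le2^{n/25}$ values of $\beta$. Hence the correlation is at most $2^{n/25-n/16}=o(1)$, and the error is at least $1/2-o(1)$. ∎

## 4 Conclusion

BFS, shortest paths and matchings do not admit the quadratic speedup that connectivity does, wherever the output is placed. Theorem 2.1 does not match the upper bounds in Table 1, and we do not know the true exponent. Our reductions also do not cover maximal independent set, or undirected distances with approximation ratio 2 or more.

## A Proof of Lemma 2.1

We first state the inequality that controls a single machine. Let $\rho>0$, let $y\in\{0,1\}^N$, and let $\zeta\in\mathbb C^N$ satisfy $|\zeta_v|\le\rho$ for all $v$. Put $\tau_v=\frac p{1-p}(\rho-\operatorname{Re}\zeta_v)$.

Define product measures $\nu_\zeta$ and $R_\zeta$ on $\{0,1\}^N$, both depending on $y$. Each coordinate has total weight 1, and the value 1 in coordinate $v$ has the following weight.

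| | $y_v=1$ | $y_v=0$ |
|---|---|---|
| $\nu_\zeta$ | $\zeta_v$ | $1/2$ |
| $R_\zeta$ | $\rho$ | $1/2-\tau_v$ |

For small $\rho$, the measure $R_\zeta$ is a probability measure of full support. We write $\nu(f)=\sum_g\nu(g)f(g)$ and use the convention $0/0=0$.

**LEMMA A.1.** *For every $p\in(0,1)$ there are $c_p\in(0,1]$ and $C_p$ with the following property. Let $Q\ge4$ and $Q\rho\le c_p$, and let the bits $y_v$ be independent with mean $p$. Then for every fixed $\zeta$ as above and every fixed $f:\{0,1\}^N\to[0,1]$,*
$$\mathbb E_y\frac{|\nu_\zeta(f)|^Q}{R_\zeta(f)^{Q-2}}\le(1+C_p\rho)^N.$$

The proof is in Appendix B. We also use Finner's inequality [6] in the following form. If $W_1,W_2,\dots$ are finitely many nonnegative functions of independent random variables, and each variable affects at most $Q\ge1$ of the functions, then
$$\mathbb E\prod_iW_i^{1/Q}\le\prod_i(\mathbb EW_i)^{1/Q}.\tag{1}$$

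In this appendix, implicit constants depend on $\delta$ but not on $c$, and $k$ is large in terms of both. Set
$$w=\frac\ell{\sqrt k},\qquad\rho=\frac{16}w,\qquad Q=\frac{c_p}\rho=4\ell\kappa,\qquad\lambda_0=\frac1{\sqrt k},\qquad\Gamma=\frac{cn}{k^{1/4}}.$$
Then $w$ and $Q$ are $\Theta(\sqrt k)$, and
$$k^2T,\quad Z\log k,\quad n\log k\ \le\ \sqrt k\,\Gamma.\tag{2}$$

**A.1 Reduction to One Group** Split the machines into $\lfloor\sqrt k\rfloor$ *groups* of size $(1+o(1))\sqrt k$. A vertex is *in* a group if its home is. A left vertex $u$ is *eligible* for a group $B$ if the following conditions hold.

- **(E1)** Its home is not in $B$, is not the home of $s$, and holds no other vertex of its gadget.
- **(E2)** Its gadget has between $w/2$ and $2w$ right vertices in $B$, and the number $h$ of marked ones among them is at least $w/4$.
- **(E3)** Among the right vertices $v$ of its gadget outside $B$, none has $\xi_{uv}\le\theta$, and at most $Q-1$ have $\xi_{uv}\le\kappa$.

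For eligible $u$, let $G_u$ be the incidence vector of its edges to the right vertices of its gadget in $B$. Let $z_u$ count those edges that lead to marked vertices, and call $(x_u,z_u)$ the *state* of $u$. Let $\mu_z$ be the uniform distribution on the vectors $G_u$ with $z_u=z$.

Eligibility is determined by the partition, $y$, and the numbers $\xi_{uv}$ with $v$ outside $B$. Condition on these. For $x,z\in\{0,1\}$, the state is $(x,z)$ with probability
$$q_u(x,z)=\Pr[x_u=x]\,(h\vartheta)^z(1-\vartheta)^{h-z},$$
where $\vartheta=\kappa$ if $x=0$ and $\vartheta=\theta$ if $x=1$. Given this state, $G_u$ has law $\mu_z$.

We have $h\kappa=\Theta(1)$ and $\delta\lambda_0/4\le h\theta\le2\delta\lambda_0$. Hence $\Omega(\lambda_0)\le q_u(1,1)\le\lambda_0$, and the other three probabilities are $\Omega(1)$. Define
$$\pi_\lambda(1,1)=\lambda,\qquad\pi_\lambda(1,0)=\pi_\lambda(0,1)=\tfrac14-\lambda,\qquad\pi_\lambda(0,0)=\tfrac12+\lambda.$$
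Then there is a constant $\varphi>0$ such that $\varphi\pi_{\lambda_0}\le q_u$ for every eligible $u$.

For the analysis only, we declare an eligible vertex in state $(x,z)\in\{0,1\}^2$ to be *free* with probability $\varphi\pi_{\lambda_0}(x,z)/q_u(x,z)$, using an independent coin. No other vertex is free. Thus an eligible vertex is free with probability exactly $\varphi$, and the state of a free vertex has law $\pi_{\lambda_0}$.

Let $L=12\delta^{-3/2}$ and $m=\lceil\varphi\delta^{3/2}M/(8\sqrt k)\rceil$. Let $\mathcal E_B$ be the event that

- $\sum_i|O_i|\le Z$ and $\sum_{i\in B}|O_i|\le LZ/\sqrt k$, and
- the referee names at least $m$ free vertices, and the $m$ smallest of them are in state $(1,1)$.

**LEMMA A.2.** *The protocol succeeds with probability at most $4\sqrt\delta+o(1)+2\sum_B\Pr[\mathcal E_B]$.*

*Proof.* Call a hidden edge $uv$ *good* if $u$ is eligible for the group containing $v$ and has no other hidden edge. Condition on $uv$ being hidden and on the home of $v$.

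- (E1) fails with probability at most $(|B|+1+2\ell)/k\le2\delta^2+o(1)$.
- Some $v'\ne v$ has $\xi_{uv'}\le\theta$ with probability at most $\delta$.
- (E2) and the second part of (E3) fail with probability $o(1)$, by Chernoff bounds. The relevant means are $(1+o(1))w$, $(1+o(1))pw$, and at most $Q/4$.

So the expected number of hidden edges that are not good is at most $2\delta\cdot\delta M$. Except with probability $4\sqrt\delta$, there are at most $\delta^{3/2}M/2$ of them.

By Chernoff bounds again, except with probability $o(1)$, every group contains at most $n/\sqrt k$ right vertices, and these meet at most $n/\sqrt k$ hidden edges.

Suppose that the protocol succeeds and neither exception occurs. At most $\sqrt k/L$ groups output more than $LZ/\sqrt k$ items, and their right vertices meet at most $n/L\le\delta^{3/2}M/4$ hidden edges. So for one of the other groups $B$, at least $\delta^{3/2}M/(4\sqrt k)$ named vertices have a good hidden edge ending in $B$.

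These vertices are eligible and in state $(1,1)$. Each is declared free independently with probability at least $\varphi$, so with probability at least $1/2$ at least $m$ of them are. Finally, every named free vertex has a hidden edge, which ends in $B$ by (E3), and is therefore in state $(1,1)$. ∎

**A.2 The Polynomial** Fix a group $B$. Let $\omega$ consist of

- the partition, the coins of the protocol, $y$, and the set $U$ of free vertices,
- the marks and edges of the left vertices outside $U$, and
- the numbers $\xi_{uv}$ with $u\in U$ and $v$ outside $B$.

From now on $x=(x_u)_{u\in U}$ and $G=(G_u)_{u\in U}$. The execution is determined by $(\omega,x,G)$. Given $\omega$, the pairs $(x_u,G_u)$ are independent with law $\pi_{\lambda_0}(x_u,z_u)\mu_{z_u}(G_u)$. Define
$$a(\lambda)=\sum_{(x,G)\in\mathcal E_B}\ \prod_{u\in U}\pi_\lambda(x_u,z_u)\,\mu_{z_u}(G_u),$$
where only vectors with all $z_u\le1$ occur.

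We have $a(\lambda_0)=\Pr[\mathcal E_B\mid\omega]$. The polynomial $a$ is divisible by $\lambda^m$, because every term has at least $m$ vertices in state $(1,1)$. For $\lambda\in[0,1/4]$, the function $\pi_\lambda$ is a probability distribution, so $0\le a(\lambda)\le1$.

**LEMMA A.3. (MAIN LEMMA)** *There is a constant $C>0$, depending only on $\delta$, such that with probability at least $1-k^{-2}$ over $\omega$, we have $|a(\lambda)|\le e^{C\Gamma}$ for all complex $\lambda$ with $|\lambda|\le1/32$.*

We first deduce Lemma 2.1. Fix $\omega$ as in Lemma A.3. On the upper half of the unit disc, the function
$$t\mapsto\ln|a(t^2/32)|-\frac{2C\Gamma}\pi\arg\frac{1+t}{1-t}$$
is subharmonic and bounded above. The argument lies in $[0,\pi/2]$, and it equals $\pi/2$ on the semicircle. On the diameter we have $|a(t^2/32)|\le1$. So the boundary values are at most 0, and by the maximum principle the function is at most 0 throughout.

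The argument is also at most $2\arctan|t|\le 2|t|$. It follows that
$$|a(\lambda)|\le\exp\big(O(\Gamma\sqrt{|\lambda|})\big)\qquad\text{for }|\lambda|\le1/32.$$
Applying the maximum principle to $a(\lambda)/\lambda^m$ on the disc $|\lambda|\le4\lambda_0$ gives
$$a(\lambda_0)\le4^{-m}\exp\big(O(cn/\sqrt k)\big)\le2^{-m},$$
provided $c$ is small in terms of $\delta$.

Since $m=\Omega(\sqrt k)$, we obtain $\sum_B\Pr[\mathcal E_B]\le\sqrt k\,(k^{-2}+2^{-m})=o(1)$. Together with Lemma A.2, this proves Lemma 2.1.

**A.3 Proof of the Main Lemma** Write $\lambda=(1+3\eta)/16$. The disc $|\eta|\le1/2$ contains the disc $|\lambda|\le1/32$. By the maximum principle, it suffices to bound $a$ on the circle $|\eta|=1/2$, on which $|\lambda|<1$.

**Step 1: Decomposing into records.** For a machine $i\notin B$, let $U_i$ be its set of free vertices and let $G_i=(G_u)_{u\in U_i}$. Given $\omega$, its input is a function of $(x,G_i)$. Let $f_i(r_i;x,G_i)$ indicate that the record $r_i$ is consistent with this input. This makes sense for all $G_i$, including those with some $z_u\ge2$. We write $|r_i|$ for the number of output items in $r_i$.

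By (E3), a bit $x_u$ affects the inputs of at most $Q$ machines. These are the home of $u$ and the homes of the right vertices $v$ outside $B$ with $\xi_{uv}\le\kappa$.

The inputs of the machines in $B$ depend on $G$ but not on $x$. For a tuple $\beta$ of their records, let $S_\beta(G)$ indicate that all of them are consistent.

Put $b(1)=1/4$, $b(0)=3/4$, $\chi(1)=\sqrt3$ and $\chi(0)=-1/\sqrt3$. Then $\chi$ has mean 0 and variance 1 under $b$, and
$$\pi_\lambda(x_u,z_u)=b(x_u)b(z_u)\big(1+\eta\chi(x_u)\chi(z_u)\big).$$

Split $\mathcal E_B$ according to $\beta$ and the set $F$ of the $m$ smallest named free vertices. By (R1),
$$a(\lambda)=\lambda^m\sum_{F,\beta}a_{F,\beta},\qquad a_{F,\beta}=\sum_GP(G)S_\beta(G)\sum_xK(x,G)A(x,G),\tag{3}$$
where
$$P(G)=\prod_{u\in U\setminus F}b(z_u)\mu_{z_u}(G_u)\prod_{u\in F}\mu_1(G_u),$$
$$K(x,G)=\prod_{u\in U\setminus F}b(x_u)\big(1+\eta\chi(x_u)\chi(z_u)\big)\prod_{u\in F}x_u,$$
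$$A(x,G)=\sum_{r\in\mathcal R}\sigma(r,x)\prod_{i\notin B}f_i(r_i;x,G_i).$$
Here $P$ is a probability distribution on the vectors with all $z_u\le1$. The set $\mathcal R$ consists of the tuples $r=(r_i)_{i\notin B}$ such that $(\beta,r)$ agrees on every link and has at most $Z$ items. The factor $\sigma(r,x)\in\{0,1\}$ indicates that the $m$ smallest named free vertices form $F$.

We count these objects using (2) and the bound $\sum_{i\le j}\binom Ni\le(eN/j)^j$. The outputs are sets of (machine, item) pairs, of which there are at most $nk^2$. We get
$$\#\beta\le2^{2kT|B|}k^{3LZ/\sqrt k}=e^{O(\Gamma)},\qquad\#F\le k^m=e^{O(\Gamma)},\qquad|\mathcal R|\le2^{k^2T}k^{3Z}=e^{O(\sqrt k\,\Gamma)}.\tag{4}$$
It therefore suffices to show that $|a_{F,\beta}|\le e^{O(\Gamma)}$ for all $F$, $\beta$ and $\eta$.

**Step 2: Removing the group.** By Cauchy–Schwarz,
$$|a_{F,\beta}|^2\le\sum_{x,x'}\sum_GP(G)K(x,G)\overline{K(x',G)}\,A(x,G)A(x',G).$$
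For $u\notin F$, the factor of $PK\overline K$ that belongs to $u$ is a linear combination of $\mu_0(G_u)$ and $\mu_1(G_u)$. Since $|\eta|^2=1/4$, its total mass is
$$\Lambda(x_u,x'_u)=b(x_u)b(x_u')\big(1+\tfrac14\chi(x_u)\chi(x'_u)\big).$$
This is a probability distribution on $\{0,1\}^2$ that does not depend on $\eta$, and $\Lambda(1,1)=7/64>1/10$. The factor equals $\Lambda(x_u,x_u')\,\big((1-t_u)\mu_0+t_u\mu_1\big)$, where
$$t_u=\frac{(1+\sqrt3\,\eta\chi(x_u))(1+\sqrt3\,\bar\eta\chi(x'_u))}{4+\chi(x_u)\chi(x'_u)}.$$
Checking the four cases gives $|t_u|\le5/4$.

For $u\in F$ the factor is $x_ux_u'\mu_1$. We put $t_u=1$ and note that $x_ux'_u\le10\Lambda(x_u,x'_u)$. Hence
$$|a_{F,\beta}|^2\le10^m\,\mathbb E_{\Lambda}\Big|\sum_GA(x,G)A(x',G)\prod_{u\in U}\big((1-t_u)\mu_0+t_u\mu_1\big)(G_u)\Big|,\tag{5}$$
where $\mathbb E_\Lambda$ means that the pairs $(x_u,x'_u)$ are drawn independently from $\Lambda$.

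**Step 3: Passing to product measures.** Fix $u$. For a scalar $\zeta$, let $\nu_\zeta$ be the measure of Lemma A.1 on the vectors $G_u$, with all parameters equal to $\zeta$. It is a polynomial in $\zeta$ of degree at most $h\le2w\le k-2$. Its constant term is $\mu_0$, and its linear coefficient is $h(\mu_1-\mu_0)$.

Let $\mathcal Z=\{\rho\varepsilon:\varepsilon^k=1\}$, and give $\rho\varepsilon$ the weight
$$\frac1k\Big(1+2\operatorname{Re}\frac{t_u\bar\varepsilon}{h\rho}\Big).$$
These weights sum to 1, and they are nonnegative because $h\rho\ge4$. Under them $\mathbb E\zeta=t_u/h$, and $\mathbb E\zeta^j=0$ for $2\le j\le k-2$. Thus $\mathbb E\nu_\zeta=(1-t_u)\mu_0+t_u\mu_1$.

Do this for every $u$. For $\zeta\in\mathcal Z^U$, let $\nu_{\zeta}$ and $R_\zeta$ denote the measures of Lemma A.1 in which all coordinates of $G_u$ have parameter $\zeta_u$. Abbreviate $g_i(G_i)=f_i(r_i;x,G_i)f_i(r'_i;x',G_i)$. Since $\nu_\zeta$ is a product over the machines, the absolute value in (5) is at most
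$$\max_{\zeta\in\mathcal Z^U}\ \sum_{r,r'\in\mathcal R}\ \prod_{i\notin B}|\nu_\zeta(g_i)|.\tag{6}$$

**Step 4: Bounding one machine.** For $i\notin B$ define
$$W_i(x,x')=\sum_{\zeta\in\mathcal Z^{U_i}}\ \sum_{r_i,r_i'}k^{-2|r_i|-2|r'_i|}\,\frac{|\nu_\zeta(g_i)|^Q}{R_\zeta(g_i)^{Q-2}},$$
where $r_i$ and $r_i'$ range over all records of machine $i$. This quantity does not depend on $F$, $\beta$ or $\eta$.

Fix the partition, and let $n_i$ be the number of left vertices on machine $i$. We claim that
$$\mathbb E_\omega\mathbb E_\Lambda W_i\le N_i:=k^{n_i}\cdot2^{4kT}e^{2n/k}\cdot2^{n_i}(1+C_p\rho)^{2wn_i}.\tag{7}$$
The first factor bounds the number of vectors $\zeta$. The second bounds the total weight of the pairs of records, since $\sum_{O}k^{-2|O|}\le(1+k^{-2})^{nk}\le e^{n/k}$. It remains to bound the expectation of each ratio by the third factor. If $U_i$ is empty the ratio is 0 or 1, so assume it is not.

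By (E1), the vertices of $U_i$ lie in distinct gadgets, machine $i$ holds no other vertex of these gadgets, and it is not the home of $s$. Let $y^*$ be the marks of the right vertices of these gadgets that are in $B$. The coordinates of $G_i$ correspond bijectively to those of $y^*$, and there are at most $2wn_i$ of them.

Condition on

- the coins of the protocol and the set $U_i$,
- all data in the other gadgets, including $x$ and $x'$ there, and
- for each $u\in U_i$, the bits $x_u,x'_u$ and the values $y_v,\xi_{uv}$ for the vertices $v$ of its gadget outside $B$.

For each pair of records, this determines the function $g_i$. In particular, $g_i$ does not depend on $y^*$.

Given the partition the gadgets are independent, and an eligible vertex is free with probability $\varphi$ whatever $y$ is. So the conditional law of $y^*$ is the product law with mean $p$, conditioned on $h\ge w/4$ in each of the $|U_i|$ gadgets. Each of these gadgets has at least $w/2$ right vertices in $B$, so each condition has probability at least $1/2$ by Markov's inequality. Dropping the conditions therefore costs a factor of at most $2^{n_i}$, and Lemma A.1 gives (7).

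By Markov's inequality, with probability at least $1-k^{-2}$ over $\omega$, we have $\mathbb E_\Lambda W_i\le k^3N_i$ for all $i\notin B$. Fix such an $\omega$. Since $\rho w=16$ and $\sum_in_i\le n$, the bounds (2) give
$$\prod_{i\notin B}\mathbb E_\Lambda W_i\le e^{O(k^2T+n\log k)}=e^{O(\sqrt k\,\Gamma)}.\tag{8}$$

**Step 5: Combining the machines.** By the definition of $W_i$,
$$|\nu_\zeta(g_i)|\le\big(k^{2|r_i|+2|r_i'|}W_i\big)^{1/Q}R_\zeta(g_i)^{1-2/Q}.$$
By (R2), for each $G$ at most one pair $(r,r')\in\mathcal R^2$ has $\prod_ig_i(G_i)=1$. Since $R_\zeta$ is a product probability measure, it follows that $\sum_{r,r'}\prod_iR_\zeta(g_i)\le1$. Hölder's inequality then gives
$$\sum_{r,r'}\Big(\prod_iR_\zeta(g_i)\Big)^{1-2/Q}\le|\mathcal R|^{4/Q}.$$
Hence (6) is at most $\big(k^{4Z}|\mathcal R|^4\prod_iW_i\big)^{1/Q}$.

By Step 1, each pair $(x_u,x'_u)$ affects at most $Q$ of the functions $W_i$, so (1) applies. Combining this with (5), (2), (4) and (8), and using $Q=\Theta(\sqrt k)$, we obtain
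$$|a_{F,\beta}|^2\le10^m\Big(k^{4Z}|\mathcal R|^4\prod_{i\notin B}\mathbb E_\Lambda W_i\Big)^{1/Q}=e^{O(\Gamma)}.$$
By (3) and (4), this proves Lemma A.3. ∎

## B Proof of Lemma A.1

In this appendix implicit constants depend only on $p$. We take $c_p$ small enough that every $\tau_v$ lies in $[0,1/4]$.

Put $P=Q/2\ge2$, and let $\Psi(a,b)=|a|^P/b^{P-1}$ for $a\in\mathbb C$ and $b>0$. The quantity to be bounded is $\mathbb E_y\Psi(\nu_\zeta(f),R_\zeta(f))^2$. The function $\Psi$ is convex and homogeneous of degree one, and hence subadditive.

**Reduction to one coordinate.** Let $|\zeta|\le\rho$ and $\tau=\frac p{1-p}(\rho-\operatorname{Re}\zeta)$. For $a_0,a_1\in\mathbb C$ and $b_0,b_1>0$, put $\psi_g=\Psi(a_g,b_g)$ and
$$Y_1=\Psi\big((1-\zeta)a_0+\zeta a_1,\ (1-\rho)b_0+\rho b_1\big),$$
$$Y_0=\Psi\Big(\frac{a_0+a_1}2,\ \big(\tfrac12+\tau\big)b_0+\big(\tfrac12-\tau\big)b_1\Big).$$
We will prove that
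$$pY_1^2+(1-p)Y_0^2\le(1+C_p\rho)\Big(\frac{1+p}2\psi_0^2+\frac{1-p}2\psi_1^2\Big).\tag{9}$$

For strictly positive $f$, the lemma follows from (9) by induction on $N$. If $N=0$, then $\Psi(f,f)^2=f^2\le1$. For the inductive step, let $a_g$ and $b_g$ be the $\nu$- and $R$-integrals of $f(g,\cdot)$ over the last $N-1$ coordinates. Apply (9) and average over $y_2,\dots,y_N$. A general $f\not\equiv0$ follows by continuity, and $f\equiv0$ is trivial.

**Normalization.** Inequality (9) is trivial if $a_0=a_1=0$. Otherwise, scale the $a_g$ and the $b_g$ separately so that $b_0+b_1=\psi_0+\psi_1=2$. Put
$$V=\Big|\frac{a_0+a_1}2\Big|^P,\qquad\Delta=\frac{\psi_0^2+\psi_1^2}2-V^2=(\psi_0-1)^2+(1-V^2),\qquad d=b_1-b_0.$$
Then $Y_0=V(1-\tau d)^{-(P-1)}$. We will show that $\Delta\ge0$ and that
$$p(Y_1^2-\psi_0^2)+(1-p)(Y_0^2-V^2)\le O(P\rho\Delta+\rho).\tag{10}$$
For small $c_p$, the right side is at most $(1-p)\Delta+O(\rho)$. Rearranging gives
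$$pY_1^2+(1-p)Y_0^2\le\frac{1+p}2\psi_0^2+\frac{1-p}2\psi_1^2+O(\rho).$$
The main term on the right is at least $1-p$, so (9) follows.

Let $H=(|a_0|+|a_1|)/2=\frac12\sum_g\psi_g^{1/P}b_g^{1-1/P}$. By Hölder's inequality,
$$V\le H^P\le\Big(\frac12\sum_g\sqrt{\psi_gb_g}\Big)^2\le1-\frac{(\psi_0-b_0)^2}4.$$
The last step uses the standard fact that the squared Bhattacharyya coefficient and the squared total variation distance of two distributions sum to at most 1. It follows that $V,H\le1$ and $\Delta\ge0$, and that
$$|\psi_g-1|\le\sqrt\Delta,\qquad|b_g-1|\le3\sqrt\Delta,\qquad1-\Delta\le V^2\le1.\tag{11}$$

**Case 1: $\Delta\ge1/100$.** We have $Y_0\le(1+O(P\rho))V$. By subadditivity,
$$Y_1\le\frac{|1-\zeta|^P}{(1-\rho)^{P-1}}\psi_0+\frac{|\zeta|^P}{\rho^{P-1}}\psi_1\le(1+O(P\rho))\psi_0+\rho\psi_1.$$
So the left side of (10) is at most $O(P\rho)=O(P\rho\Delta)$.

**Case 2: $\Delta<1/100$.** By (11), the numbers $\psi_g$, $b_g$ and $|a_g|=b_g(\psi_g/b_g)^{1/P}$ lie in $[0.7,1.3]$. Moreover $|a_g|=b_g+O(1/P)$.

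Let $\sigma=\big|a_1/|a_1|-a_0/|a_0|\big|$. Then
$$\Big|\frac{a_0+a_1}2\Big|^2=H^2-\frac{|a_0||a_1|\sigma^2}4\le1-\frac{\sigma^2}9.$$
Hence $1-\Delta\le V^2\le e^{-P\sigma^2/9}$, and so $P\sigma^2=O(\Delta)$. This gives $\sigma\le(P\sigma^2+1/P)/2=O(\Delta+1/P)$. Since $d=O(\sqrt\Delta)$ and $b_0=1+O(\sqrt\Delta)$, we get
$$\frac{b_1}{b_0}-1=d+O(\Delta),\qquad\frac{a_1}{a_0}-1=d+O(\Delta+1/P).$$

Write $E=P\rho\Delta+\rho$, and note that $P\rho^2\le\rho$. Expanding the logarithms,
$$\ln\frac{Y_1}{\psi_0}=P\ln\Big|1+\zeta\Big(\frac{a_1}{a_0}-1\Big)\Big|-(P-1)\ln\Big(1+\rho\Big(\frac{b_1}{b_0}-1\Big)\Big)=P(\operatorname{Re}\zeta-\rho)d+O(E),$$
$$\ln\frac{Y_0}V=-(P-1)\ln(1-\tau d)=P\tau d+O(E).$$
Both logarithms are $O(P\rho\sqrt\Delta+\rho)$, so their squares are $O(E)$. By (11), both $\psi_0^2$ and $V^2$ equal $1+O(\sqrt\Delta)$. Therefore
$$Y_1^2-\psi_0^2=2P(\operatorname{Re}\zeta-\rho)d+O(E),\qquad Y_0^2-V^2=2P\tau d+O(E).$$

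By the choice of $\tau$, we have $p(\operatorname{Re}\zeta-\rho)+(1-p)\tau=0$. The terms linear in $d$ therefore cancel, and the left side of (10) is $O(E)$. This proves (10), and with it the lemma. ∎
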